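\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cstar}{\mathcal{C}^\star}
\newcommand{\pstar}{\mathcal{P}^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DP}{\texttt{DP}}
\newcommand{\LCA}{\texttt{LCA}}
\newcommand{\score}{\texttt{score}}
\newcommand{\cost}{\texttt{cost}}
\newcommand{\eps}{\varepsilon}

\title{A Tight Bound on Collapsed Leaves for Extreme Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online hierarchical clustering algorithms save memory by collapsing points into leaves that are never split again. On separable data with $K$ clusters, $K+1$ leaves are known to give perfect dendrogram purity, but this is little help when $K$ is comparable to the number of points $N$. We determine how many leaves are needed for expected purity $1-\eps$ on separable data in adversarial order. Suppose that two random points share a cluster with probability at least $1/\kappa$, and that the separating radius is one of $2^b$ known values ($b=\infty$ is allowed). For $\eps$ bounded away from $1$, $\kappa\ge4$, $\kappa/\eps$ above a constant, and known $N\ge\kappa/\eps$, the worst-case number of leaves is
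\[
\Theta\Big(\frac{\kappa}{\eps}\,\log\big(2\min\{b,\ \eps N/\kappa\}\big)\Big).
\]
The lower bound holds on the real line, against randomized algorithms with unlimited computation, auxiliary memory and rotations. The matching algorithm stores the features of only $O(\kappa/\eps)$ points. Offline, $O(\kappa/\eps)$ leaves suffice, so the logarithm is the cost of collapsing irrevocably.
\end{abstract}

\section{Introduction}

A cluster tree over a massive stream cannot devote a leaf to every point. The usual remedy is to merge points into a bounded number of leaves and discard their features~\cite{birch,perch}. Rotations can later repair the tree above the leaves, but a bad merge is permanent.

Kobren, Monath, Krishnamurthy and McCallum~\cite{perch} analyze this remedy for the \emph{collapsed mode} of their algorithm \textsc{Perch}. They show that on separable data, collapsing preserves perfect dendrogram purity whenever the leaf budget $L$ exceeds the number of clusters $K$. In the extreme clustering problems that motivate their work, however, $K$ grows with $N$. Consider $100$ clusters of size $N/200$ together with $N/2$ singletons. The guarantee asks for more than $N/2$ leaves, although the singletons hardly affect purity. How far below $K$ can the budget go?

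This paper answers the question up to constant factors. The relevant parameter is the \emph{effective} number of clusters, the inverse of the probability that two random points share a cluster. It never exceeds $K$, and in the example it is at most $400$. If it is at most $\kappa$, an offline algorithm reaches purity $1-\eps$ with $O(\kappa/\eps)$ leaves. We show that an online algorithm that knows nothing about the scale of the clusters needs a further factor of $\log(\eps N/\kappa)$, in the parameter range of Theorem~\ref{thm:main}.

Our main result is this lower bound. It assumes only that leaves are never split, so no choice of rotations, node statistics or randomization avoids it. It also rules out mediocre trees: for every $\eta>0$ there is a $c>0$ such that, if $\kappa\ge1/c$ and $N\ge2\kappa$, a budget of $c\,\kappa\log(N/\kappa)$ leaves gives expected purity below $\eta$ on some separable input. This contrasts with the closely related problem of quantile estimation, where randomization removes the dependence on $N$~\cite{kll}.

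We match the lower bound with an algorithm that combines random landmarks with a quantile summary. The two bounds also identify the role of precision. If the separating radius can be named with $b$ bits, the extra factor is $\log\big(2\min\{b,\eps N/\kappa\}\big)$. Thus the full logarithm appears only when there are very many candidate scales, as there are in our hard instances, and a known radius costs no extra factor at all.

\section{The Collapsing Problem}

Let $X=(x_1,\dots,x_N)$ be a sequence of points in Euclidean space with ground truth clustering $\cstar$. A \emph{collapsed tree} is a rooted binary tree whose leaves are the blocks of a partition of $X$. We identify each node with the set of points below it, and write $\LCA(x,y)$ for the smallest node containing $x$ and $y$. Logarithms are to base $2$.

\begin{definition}[Dendrogram purity~\cite{heller,perch}]
Let $\pstar$ be the set of ordered pairs of points that share a cluster. The \textbf{dendrogram purity} of a collapsed tree is
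\[
\DP=\frac1{|\pstar|}\sum_{C\in\cstar}\score(C),\qquad
\score(C)=\sum_{x,y\in C}\frac{|\LCA(x,y)\cap C|}{|\LCA(x,y)|}.
\]
The \textbf{effective number of clusters} is $\kappa(\cstar)=N^2/|\pstar|=N^2/\sum_{C}|C|^2$.
\end{definition}

As in the formal definition of~\cite{perch}, $\pstar$ includes the pairs $(x,x)$. Leaving them out changes $\DP$ by at most $\kappa(\cstar)/N$. By Cauchy--Schwarz, $\kappa(\cstar)\le K$.

\begin{assumption}[Separability]\label{as:sep}
There is a \textbf{separating radius} $\rho>0$: all within-cluster distances are at most $\rho$, and all between-cluster distances exceed $\rho$.
\end{assumption}

This is the assumption of~\cite{perch}. One dataset can be separable at many radii, with a different clustering at each. To measure what is known about the right one, we give the algorithm a set $R$ that contains a separating radius for $\cstar$. Either $|R|\le2^b$ for an integer $b\ge1$, or $b=\infty$ and $R=(0,\infty)$. An \emph{$(N,\kappa,R)$-instance} is a pair $(X,\cstar)$ with $N$ points, a separating radius in $R$, and $\kappa(\cstar)\le\kappa$.

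\begin{definition}[Collapsing algorithm]
A \textbf{collapsing algorithm with $L$ leaves} reads the points in order. Each point arrives as a new leaf. The algorithm may merge any leaves, may never split one, and must have at most $L$ leaves before the next point arrives. At the end it outputs any binary tree on its at most $L$ leaves.
\end{definition}

The algorithm may be randomized, and it knows $N$, $\kappa$, $R$ and the target error $\eps$. The instance is fixed before its coins are tossed. Let $L^\star$ be the least $L$ such that, for every allowed $R$, some collapsing algorithm with $L$ leaves has $\E[\DP]\ge1-\eps$ on all $(N,\kappa,R)$-instances. Throughout,
\[
M=\min\{b,\ \eps N/\kappa\}.
\]

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a $c>0$ such that, whenever $0<\eps\le1-\eta$, $\kappa\ge4$ and $1/c\le\kappa/\eps\le N$,
\[
c\,\frac\kappa\eps\log(2M)\ \le\ L^\star\ \le\ O\Big(\frac\kappa\eps\log(2M)\Big).
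\]
The constant in the upper bound is absolute.
\end{theorem}

The two inequalities are proved in Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\section{Purity and Leaves}

We first bound $\score(C)$ from both sides by simpler quantities. In this section the collapsed tree and the set $C\subseteq X$ are arbitrary.

\begin{fact}\label{f:path}
For every point $z$, \ $\displaystyle\sum_{x,y\in C}\frac{\mathbf 1[z\in\LCA(x,y)]}{|\LCA(x,y)|}\le2|C|$.
\end{fact}
\begin{proof}
Let $v_0\subset v_1\subset\cdots$ be the nodes containing $z$, from its leaf to the root. Pairs with least common ancestor $v_0$ contribute $|v_0\cap C|^2/|v_0|\le|v_0\cap C|$. For $i\ge1$, a pair with least common ancestor $v_i$ has one point in $v_{i-1}$ and one in $v_i\setminus v_{i-1}$. These pairs contribute at most $2|(v_i\setminus v_{i-1})\cap C|$. Sum over $i$.
\end{proof}

\begin{fact}\label{f:node}
If $v$ is a node or the empty set, then $\score(C)\ge|C|^2-2|C|\,|v\triangle C|$.
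\end{fact}
\begin{proof}
At most $2|C|\,|C\setminus v|$ pairs have a point outside $v$, and each loses at most $1$. Any other pair has least common ancestor $u\subseteq v$ and loses $|u\setminus C|/|u|=\sum_{z\in v\setminus C}\mathbf 1[z\in u]/|u|$. By Fact~\ref{f:path}, these losses total at most $2|C|\,|v\setminus C|$.
\end{proof}

\begin{fact}\label{f:leaf}
Let $Q(C)=\sum_B|B\cap C|^2/|B|$, summed over the leaves $B$. For every $\lambda>0$,
\[
\score(C)\le\lambda|C|^2+\frac{|C|\,Q(C)}{2\lambda}.
\]
\end{fact}
\begin{proof}
By the AM--GM inequality, $|B\cap C|\le\lambda|B|+|B\cap C|^2/(4\lambda|B|)$. Pick a point $z_B$ in each leaf. Every node $u$ is a union of leaves, so
\[
\frac{|u\cap C|}{|u|}\le\lambda+\sum_B\frac{|B\cap C|^2}{4\lambda|B|}\cdot\frac{\mathbf 1[z_B\in u]}{|u|}.
\]
Put $u=\LCA(x,y)$, sum over $x,y\in C$, and apply Fact~\ref{f:path}.
\end{proof}

Here $Q(C)/|C|$ is the average purity of the leaf holding a random point of $C$. Fact~\ref{f:leaf} says that when this is small, no arrangement of the leaves can rescue $C$.

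\section{Lower Bound}

The adversary presents blocks of points, nesting each block inside a gap left by the previous one. At the end of a block, it may move the cluster boundary across the entire block. To be ready for this, the algorithm must reserve leaves for the block while it is in progress. Logarithmically many nested blocks are in progress at once, and we show that their reservations add up.

\subsection{Preliminaries}

Fix integers $D\ge5$, $k\ge0$, $G\ge1$, $w\ge1$ and $\Lambda\ge3$, and put
\[
n=D^k,\qquad U=2^n,\qquad H=\Lambda^{Uw},\qquad q=Gw,\qquad \alpha=4/D .
\]
A \emph{site} is an integer $r\in\{1,\dots,U-1\}$. Presenting site $r$ means presenting the $q$ real numbers
\[
gH+\Lambda^{(r-1)w+i},\qquad 1\le g\le G,\quad 1\le i\le w .
\]
We call $g$ the \emph{group} of such a point. There are $n$ rounds, and each presents a new site. A \emph{threshold} is a number $\theta\in\{\frac12,\frac32,\dots,U-\frac12\}$. Let $C_g(\theta)$ be the set of presented points of group $g$ whose sites are below $\theta$.

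\begin{fact}\label{f:sep}
For $\theta>1$, the clustering into the sets $C_g(\theta)$ and singletons has separating radius $\rho=\Lambda^{\lfloor\theta\rfloor w}$. Its between-cluster distances are at least $(\Lambda-1)\rho$.
\end{fact}
\begin{proof}
The points of $C_g(\theta)$ lie in $(gH,gH+\rho]$. If two points of one group are not both in $C_g(\theta)$, the larger has exponent $e>\lfloor\theta\rfloor w$, and their distance is at least $\Lambda^e-\Lambda^{e-1}\ge(\Lambda-1)\rho$. Points of different groups are at distance at least $H-H/\Lambda\ge(\Lambda-1)\rho$.
\end{proof}

Label a point $x$ by the unit vector $\phi_\theta(x)=e_g\in\mathbb R^G$ if $x\in C_g(\theta)$, and by $\phi_\theta(x)=0$ if it is in none of these sets. For a set $S$ of points, let $\mu(S)$ be the mean label, and let
\[
\cost_\theta(S)=\sum_{x\in S}\|\phi_\theta(x)-\mu(S)\|^2,\qquad \cost_\theta(\emptyset)=0 .
\]
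Ward's identity~\cite{ward} states that for disjoint nonempty $S$ and $T$,
\begin{equation}\label{eq:ward}
\cost_\theta(S\cup T)=\cost_\theta(S)+\cost_\theta(T)+\frac{|S||T|}{|S|+|T|}\,\|\mu(S)-\mu(T)\|^2 .
\end{equation}
In particular, cost is superadditive, so the total cost of the leaves never decreases.

Fix a collapsing algorithm with $L$ leaves. After round $t$, let $I_t(\theta)=\sum_g|C_g(\theta)|$, and let $\Phi_t(\theta)$ be the expected total cost of the leaves. Expanding the squares gives $\Phi_t(\theta)=I_t(\theta)-\E\sum_gQ(C_g(\theta))$. The adversary tries to increase
\begin{equation}\label{eq:F}
F_t(\theta)=\Phi_t(\theta)-(1-\alpha)I_t(\theta)=\alpha I_t(\theta)-\E\sum_gQ(C_g(\theta)),
\end{equation}
which starts at $F_0=0$. In words, $F_t$ is large when the clusters are big and their leaves are impure.

\subsection{The Adversary}

A \emph{gap at time $t$} is a maximal open subinterval of $(0,U)$ containing none of the first $t$ sites. The function $F_t$ is determined by the first $t$ sites and is constant on the thresholds of each such gap.

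The procedure $\texttt{Play}(A,J)$ takes a \emph{block} $A=\{s+1,\dots,s+|A|\}$ of rounds, where $|A|$ is a power of $D$, and a gap $J$ at time $s$.
\begin{enumerate}
\item If $|A|=1$, present the midpoint of $J$.
\item Otherwise, divide $A$ into $D$ consecutive equal blocks $A_1,\dots,A_D$. Put $J_0=J$, and run $J_i=\texttt{Play}(A_i,J_{i-1})$ for $i=1,\dots,D$.
\item In either case, define the \emph{gain}
\[
\gamma(A)=\max_{\theta\in J}\big(F_{s+|A|}(\theta)-F_s(\theta)\big),
\]
and return a gap at time $s+|A|$ that contains a maximizing threshold.
\end{enumerate}
The adversary runs $\texttt{Play}(\{1,\dots,n\},(0,U))$. By induction, every gap at time $t$ has integer endpoints and length $2^j$ for some $j\ge n-t$, so all the midpoints are sites. The sites of $A$ lie in $J$, as does the returned gap, and every threshold in the returned gap is a maximizer.

The procedure uses only expectations. It therefore defines a fixed input that does not depend on the algorithm's coins.

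\begin{fact}\label{f:add}
If $|A|>1$, then $\gamma(A)\ge\gamma(A_1)+\dots+\gamma(A_D)$.
\end{fact}
\begin{proof}
A threshold in $J_D\subseteq\dots\subseteq J_1\subseteq J$ attains the gain of every $A_i$, and the increments of $F$ telescope.
\end{proof}

\subsection{Reserving Leaves}

For a block with $|A|>1$, let $W(A)$ be the set of points presented in $A_1,\dots,A_{D-1}$. For a round $t\in A_D$, define
\[
\sigma_t(A)=\E\sum_B\frac{|B\cap W(A)|}{|B|},
\]
summed over the leaves after round $t$. This is the number of leaves reserved for $W(A)$, with shared leaves counted fractionally.

\begin{fact}\label{f:key}
If $|A|>1$ and $t\in A_D$, then
\[
\gamma(A)\ge\frac{q|A|}{D}\Big(\frac1D-\frac{2\sigma_t(A)}G\Big).
\]
\end{fact}
\begin{proof}
Let $a=q|A|$ be the number of points in the block, and let $p=1/D$. Let $\theta^-$ and $\theta^+$ be the smallest and largest thresholds in $J$. Points presented before the block have the same labels under both. A point of the block in group $g$ has label $0$ under $\theta^-$ and label $e_g$ under $\theta^+$.

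Let a bar denote the average that gives weight $p$ to $\theta^+$ and weight $1-p$ to $\theta^-$. Since a maximum is at least an average,
\begin{equation}\label{eq:avg}
\gamma(A)\ge\overline\Phi_{s+|A|}-\overline\Phi_s-p(1-\alpha)a\ \ge\ \overline\Phi_t-\overline\Phi_s-p(1-\alpha)a .
\end{equation}
Divide each leaf $B$ after round $t$ into three parts. The part $B_0$ was presented before $A$, the part $B_1$ is $B\cap W(A)$, and the part $B_2$ was presented in $A_D$. Leaves are never split, so $B_0$ is a union of leaves from time $s$. Superadditivity now gives
\[
\overline\Phi_t-\overline\Phi_s\ge\E\sum_B\delta(B),\qquad
\delta(B)=\overline\cost(B_0\cup B_1)-\overline\cost(B_0)\ge0 .
\]

Suppose $B_1\ne\emptyset$, and let $f=|B_1|/(|B_0|+|B_1|)$. For either threshold, \eqref{eq:ward} can be rewritten as
\[
\cost(B_0\cup B_1)-\cost(B_0)=f\,\cost(B_1)+(1-f)\sum_{x\in B_1}\|\phi(x)-\mu(B_0)\|^2,
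\]
where the last term is absent if $B_0=\emptyset$. We bound the two terms separately.

For the first, let $B_1$ have $a_g$ points in group $g$, so that $a_g\le a/G$. Then
\[
\cost_{\theta^+}(B_1)=|B_1|-\sum_ga_g^2/|B_1|\ge|B_1|-a/G .
\]
For the second, $\mu(B_0)$ is the same under both thresholds, and every vector $\mu$ satisfies $p\|e_g-\mu\|^2+(1-p)\|\mu\|^2\ge p(1-p)$. Together these give
\begin{equation}\label{eq:delta}
\delta(B)\ge fp\Big(|B_1|-\frac aG\Big)+(1-f)p(1-p)|B_1|\ \ge\ p(1-p)|B_1|-pf\,\frac aG .
\end{equation}

Apply \eqref{eq:delta} to the leaves with $|B_1|>|B_2|$, for which $f\le2|B_1|/|B|$. For the other leaves use $\delta(B)\ge0$. Those leaves contain at most $\sum_B|B_2|\le pa$ of the $(1-p)a$ points of $W(A)$. Hence
\[
\overline\Phi_t-\overline\Phi_s\ge pa\Big((1-p)(1-2p)-\frac{2\sigma_t(A)}G\Big).
\]
Substitute this into \eqref{eq:avg}, and use $(1-p)(1-2p)-(1-4p)\ge p$.
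\end{proof}

\begin{fact}\label{f:sum}
If $L\le G\max\{k,1\}/(4D^2)$, then $F_n(\theta)\ge qn/(2D^2)$ for some threshold $\theta$.
\end{fact}
\begin{proof}
Suppose $k\ge1$, and let $\gamma=\max_\theta F_n(\theta)$ be the gain of the outermost block. Averaging Fact~\ref{f:key} over the $|A|/D$ rounds of $A_D$ gives
\[
\gamma(A)\ge q\sum_{t\in A_D}\Big(\frac1D-\frac{2\sigma_t(A)}G\Big).
\]
Sum this over all blocks of sizes $D,D^2,\dots,D^k$. By Fact~\ref{f:add}, the blocks of each size have total gain at most $\gamma$. On the right there are $kn/D$ pairs $(A,t)$.

For a fixed $t$, the sets $W(A)$ with $t\in A_D$ are disjoint, because any smaller block containing $t$ lies inside $A_D$. So the numbers $\sigma_t(A)$ for this $t$ add up to at most $L$. Therefore
\[
k\gamma\ge q\Big(\frac{kn}{D^2}-\frac{2nL}G\Big)\ge\frac{qkn}{2D^2}.
\]

If $k=0$, the only site is $1$, and we take $\theta=3/2$. Then $I_1(\theta)=q$ and $\sum_gQ(C_g)\le\sum_B\max_g|B\cap C_g|\le Lw\le q/(4D^2)$. The claim follows from \eqref{eq:F}.
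\end{proof}

\subsection{From Impure Leaves to Impure Trees}

\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1)$, $D=\lceil128/\eta^2\rceil$ and $c=\eta/(2^{18}D^4\log D)$. Suppose that $0<\eps\le1-\eta$, $\kappa\ge4$ and $1/c\le\kappa/\eps\le N$. There is a set $R$ of at most $2^b$ radii such that every collapsing algorithm with $L\le c\,(\kappa/\eps)\log(2M)$ leaves has $\E[\DP]<1-\eps$ on some $(N,\kappa,R)$-instance on the real line.
\end{theorem}
\begin{proof}
\emph{Parameters.} Take any integer $\Lambda\ge3$, and put
\[
G=\Big\lfloor\frac{\eta\kappa}{2^{13}D^2\eps}\Big\rfloor,\qquad
k=\lfloor\log_DM\rfloor,\qquad
w=\Big\lfloor\frac N{2Gn}\Big\rfloor,\qquad
R=\{\Lambda^{rw}:1\le r<U\}.
\]
The hypotheses give $G\ge1$ and $M\ge1$. Since $n\le M\le b$, we have $|R|\le2^b$. Since $Gn\le\frac{\kappa}{2\eps}\cdot\frac{\eps N}\kappa=N/2$, we have $w\ge1$ and $N/4\le qn\le N/2$. Finally,
\[
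G\ge\frac{\eta\kappa}{2^{14}D^2\eps}\qquad\text{and}\qquad\max\{k,1\}\ge\frac{\log(2M)}{3\log D},
\]
so $L$ satisfies the hypothesis of Fact~\ref{f:sum}.

Run the adversary, and take the threshold $\theta$ given by that fact. Write $C_g=C_g(\theta)$ and $I=I_n(\theta)$. By \eqref{eq:F},
\begin{equation}\label{eq:IQ}
I\ge\frac{qn}{2D^2\alpha}\ge\frac N{32D}\qquad\text{and}\qquad\E\sum_gQ(C_g)\le\alpha I .
\end{equation}
In particular $I>0$, so $\theta>1$.

\emph{The instance.} After the last round, present one cluster of $\lceil N/\sqrt\kappa\rceil\le\lceil N/2\rceil$ points in $[-1,0]$. Then present singletons at $-2H,-3H,\dots$ until there are $N$ points. The ground truth consists of the sets $C_g$, the new cluster, and singletons. The new clusters have diameter at most $1$ and are at distance at least $H$ from all others, so the radius of Fact~\ref{f:sep} still separates. The cluster in $[-1,0]$ ensures that $\kappa(\cstar)\le\kappa$. We thus have an $(N,\kappa,R)$-instance.

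The new points have label $0$. They leave $I$ unchanged, and the total cost of the leaves cannot decrease. Hence \eqref{eq:IQ} also holds for the final leaves.

\emph{Purity.} Each $C_g$ has $I/G$ points, so these clusters account for
\[
V=\frac{I^2}G\ge\frac{N^2}{2^{10}D^2G}\ge\frac{8\eps N^2}{\eta\kappa}
\]
pairs of $\pstar$. The other clusters account for at most $4N^2/\kappa+N\le5N^2/\kappa$ pairs. Fact~\ref{f:leaf} with $\lambda=\sqrt{\alpha/2}$ gives
\[
\E\sum_g\score(C_g)\le\Big(\lambda+\frac\alpha{2\lambda}\Big)V=\sqrt{8/D}\;V\le\frac\eta4V .
\]
Using $1-\eta/4\ge\eps+3\eta/4$, we conclude that
\[
|\pstar|\,\big(1-\E[\DP]\big)\ge\Big(1-\frac\eta4\Big)V\ge\eps V+\frac{6\eps N^2}\kappa>\eps|\pstar| .\qedhere
\]
\end{proof}

Since $\Lambda$ is arbitrary, the bound holds however large the ratio of between-cluster to within-cluster distances is promised to be. Taking $b=\infty$, $\eta\le1/2$ and $\eps=1-\eta$ gives the statement about purity below $\eta$ in the introduction.

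\section{Tree Construction}

We now give a matching algorithm. It arranges the points in a linear order in which every cluster is almost an interval, and it lets a quantile summary choose the merges. Fix an integer $\ell$ with $2\le\ell<N$, and let $\beta=b+1$.

The algorithm has two modes. If $\beta\le N/\ell$, it runs in \emph{bucketed mode}, and $d(x,y)$ denotes the number of radii in $R$ that are smaller than $\|x-y\|$. This is an integer in $[0,2^\beta)$. Otherwise it runs in \emph{plain mode}, and $d(x,y)=\|x-y\|$. In both modes, Assumption~\ref{as:sep} implies that every cluster $C$ is \emph{strictly separated}~\cite{bbv}:
\begin{equation}\label{eq:strict}
d(x,x')<d(x,z)\qquad\text{for all }x,x'\in C\text{ and }z\notin C .
\end{equation}
This is the only property of the clusters that we use.

\subsection{Landmarks}

Choose a uniformly random $\ell$-subset of $\{1,\dots,N\}$ in advance. The points with these indices, together with $x_1$, are the \emph{landmarks}. Every point $x\ne x_1$ receives an earlier landmark as its \emph{parent} $\pi(x)$, and receives the \emph{height} $h(x)=d(\pi(x),x)$. The first three lines of Algorithm~\ref{alg} give the rule.

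\begin{algorithm}[t]
\caption{$\texttt{Insert}(x)$ for $x\ne x_1$. The point $x_1$ is fed directly to the summary.}
\label{alg}
\begin{algorithmic}
\STATE $z=$ an earlier landmark minimizing $d(x,z)$
\STATE \textbf{while} $z\ne x_1$ and $d(z,x)\ge h(z)$ \textbf{do} $z=\pi(z)$
\STATE $\pi(x)=z$, \ $h(x)=d(z,x)$
\STATE put $x$ in its bucket (Section~\ref{sec:buckets})
\IF{$x$ is the first point of its bucket}
\STATE feed $x$ to the summary, and merge leaves whenever it merges sets (Section~\ref{sec:gk})
\ELSE
\STATE merge $x$ into the leaf that holds the first point of its bucket
\ENDIF
\STATE discard the features of $x$ unless it is a landmark
\end{algorithmic}
\end{algorithm}

The parent pointers form a tree rooted at $x_1$. Sort the children of each point by increasing height, breaking ties by arrival, and order $X$ by the preorder traversal. New points do not change the relative order of old ones. Comparing two points requires only the parents, heights and indices of those points and of the landmarks.

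For a point $z$ and $j\ge0$, let $X(z,j)$ consist of $z$ and the subtrees of its first $j$ children. This set is an interval of the order. For $j\ge1$ it is the disjoint union of $X(z,j-1)$ and the subtree of the $j$th child. These sets are therefore the nodes of a binary tree $\mathcal T_0$ with singleton leaves.

For a cluster $C$, let $y$ be its earliest landmark, and let $C^+$ be the set of points of $C$ that arrive no earlier than $y$. If $C$ has no landmark, let $C^+=\emptyset$.

\begin{fact}\label{f:land}
We have $\E|C\setminus C^+|\le N/\ell$. If $C^+\neq\emptyset$, it consists of $y$ and the subtrees of the children of $y$ with height at most $\tau=\max_{x\in C}d(y,x)$. In particular, it is a node of $\mathcal T_0$.
\end{fact}
\begin{proof}
The first $j$ points of $C$ include no landmark with probability at most $(1-\ell/N)^j$. Summing over $j\ge1$ gives the first claim.

We show by induction on arrival that every $x\in C^+\setminus\{y\}$ has its parent in $C^+$. By \eqref{eq:strict}, the nearest earlier landmark to $x$ is in $C$, and hence in $C^+$. By induction, the loop stays in $C^+$ until it stops or reaches $y$. At $y$ it stops, because either $y=x_1$, or $\pi(y)\notin C$ and so $d(y,x)<d(y,\pi(y))=h(y)$.

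Conversely, suppose that $\pi(x)=z\in C^+\setminus\{y\}$. Then $z\ne x_1$ and $\pi(z)\in C$. The loop stopped at $z$, so $d(z,x)<d(z,\pi(z))$. By \eqref{eq:strict}, $x\in C$. Since $x$ arrives after $z$, it is in $C^+$.

Finally, by \eqref{eq:strict}, a child $x$ of $y$ is in $C$ exactly when $d(y,x)\le\tau$.
\end{proof}

\subsection{Buckets}\label{sec:buckets}

In plain mode, every point is a bucket by itself, and we put $m=1$. In bucketed mode, buckets have capacity $m=\lceil N/(\ell\beta)\rceil\le2N/(\ell\beta)$, and every landmark is a bucket by itself. Any other point $x$ joins the first bucket that is not full in the sequence
\[
(\pi(x),s_0),\ (\pi(x),s_1),\ \dots,\ (\pi(x),s_\beta),\ (\pi(x),s_\beta,1),\ (\pi(x),s_\beta,2),\ \dots,
\]
where $s_i$ is the length-$i$ prefix of the $\beta$-bit expansion of $h(x)$. We call the first point of a bucket its \emph{opener}.

\begin{fact}\label{f:bucket}
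The number $N'$ of openers satisfies $N'm\le8N$ and $N'/\ell\le8\min\{b,N/\ell\}$. For each cluster $C$, at most $2N/\ell$ points differ from their opener as to membership in $C^+$.
\end{fact}
\begin{proof}
In plain mode, $N'=N$ and $N/\ell<b+1\le2b$, and every point is its own opener.

In bucketed mode, at most $2(\ell+1)$ buckets are landmarks or have the empty prefix. Any other bucket is opened only after its predecessor in the sequence is full. At most $N/m\le\ell\beta$ buckets are full, and each is the predecessor of at most two. Thus $N'\le2(\ell+1)+2\ell\beta\le4\ell\beta$. This gives both inequalities, since $\beta\le\min\{2b,N/\ell\}$.

Now suppose that a bucket has points both in and out of $C^+$. They are non-landmarks with a common parent. By Fact~\ref{f:land}, that parent is $y$, and the bucket contains a height at most $\tau$ and a height above $\tau$. Its prefix is therefore a proper prefix of the expansion of $\tau$. There are at most $\beta$ such buckets, and $\beta m\le2N/\ell$.
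\end{proof}

\subsection{Collapsing with a Quantile Summary}\label{sec:gk}

We use the summary of Greenwald and Khanna~\cite{gk} with error parameter $1/\ell$. The description by covered sets follows~\cite{ajps}.

\begin{fact}[Greenwald and Khanna]\label{f:gk}
There is a deterministic comparison-based algorithm that reads distinct items from a total order and maintains \emph{keys} $u_1<\dots<u_s$ among them, where $u_i$ \emph{covers} a set $S_i$ of items. A new item becomes a key that covers only itself. The only other operation deletes a key $u_i$ with $i<s$ and merges $S_i$ into $S_{i+1}$. After $N'$ items, $s=O(\ell\log(2+N'/\ell))$, and for every $i$,
\[
\mathrm{rank}(u_i)\le|S_1|+\dots+|S_{i-1}|+2N'/\ell+1 .
\]
\end{fact}

The sets $S_i$ partition the items, and $u_i=\max S_i$. Let $P$ be an initial segment of the order, and let $u_i$ be the first key outside $P$, if there is one. Then $P$ contains $S_1,\dots,S_{i-1}$ and has fewer than $\mathrm{rank}(u_i)$ items. So at most $2N'/\ell$ items differ from their key as to membership in $P$. An interval is a difference of two initial segments, so for an interval the count is at most $4N'/\ell$.

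Our algorithm feeds the openers to the summary, using the preorder. It keeps one leaf for each key $u_i$, namely the union of the buckets opened by $S_i$. Leaves are only ever merged. At the end, it restricts $\mathcal T_0$ to the keys and replaces each key by its leaf. The restricted tree is determined by the parents, heights and indices of the keys and landmarks.

\begin{theorem}\label{thm:upper}
For $2\le\ell<N$, Algorithm~\ref{alg} is a collapsing algorithm with $O\big(\ell\log(2\min\{b,N/\ell\})\big)$ leaves that stores the features of at most $\ell+1$ points. If $\cstar$ has a separating radius in $R$, then for every arrival order,
\[
\E[\DP]\ge1-70\,\kappa(\cstar)/\ell .
\]
In plain mode, the same holds for every clustering that satisfies \eqref{eq:strict}.
\end{theorem}
\begin{proof}
The number of leaves follows from Facts~\ref{f:bucket} and~\ref{f:gk}.

Fix a cluster $C$, and let $v$ be the union of the leaves whose keys are in $C^+$. By Fact~\ref{f:land}, $v$ is empty or is a node of the output. A point of $v\triangle C^+$ either differs from its opener as to membership in $C^+$, or has an opener that differs from its key. At most $2N/\ell$ points are of the first kind. Since $C^+$ is an interval, at most $4N'm/\ell\le32N/\ell$ are of the second kind. Adding $\E|C\setminus C^+|\le N/\ell$ gives $\E|v\triangle C|\le35N/\ell$. By Fact~\ref{f:node},
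\[
|\pstar|\,\big(1-\E[\DP]\big)\le\sum_{C\in\cstar}2|C|\cdot\frac{35N}\ell=\frac{70N^2}\ell .\qedhere
\]
\end{proof}

The upper bound in Theorem~\ref{thm:main} follows by taking $\ell=\lceil70\kappa/\eps\rceil$. If this is at least $N$, we instead make every point a landmark and output $\mathcal T_0$, which has purity $1$ and $N\le\ell$ leaves. Besides the landmarks, Algorithm~\ref{alg} stores the point identifiers in each leaf, as \textsc{Perch} does. It also stores $O(1)$ numbers per key and, in bucketed mode, per bucket.

Making every point a landmark gives $C^+=C$ and yields two further bounds. First, plain mode becomes deterministic and reaches purity $1-8\kappa/\ell$ with $O(\ell\log(2N/\ell))$ leaves, although it then stores all features. So for $b=\infty$, randomization saves at most a constant factor in leaves in the range of Theorem~\ref{thm:main}. Second, an offline algorithm can cut the preorder into at most $\ell$ intervals of at most $\lceil N/\ell\rceil$ points, and use the last point of each as its key. Then $|v\triangle C|\le2N/\ell$, so by Fact~\ref{f:node}, $\lceil4\kappa/\eps\rceil$ leaves suffice offline.

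\section{Related Work}

The closest results concern exact recovery. Kobren et al.~\cite{perch} prove that $L>K$ suffices for \textsc{Perch}, and the leaf entries of BIRCH~\cite{birch} are an earlier use of irrevocable merging. \textsc{Grinch}~\cite{grinch} extends the purity guarantee of \textsc{Perch} to a broader notion of separation, for trees with singleton leaves. We know of no earlier lower bound that separates the online leaf budget for dendrogram purity from the offline one.

Ackerman and Dasgupta~\cite{ad} show that $K$ incrementally maintained centers suffice for separable data, while $2^{K-1}$ are necessary and sufficient to refine a strictly separated clustering. They also use a random sample to hit all large clusters, as our landmarks do. Their guarantees concern the partition induced by the final centers, so a point's assignment can change after it has passed. In our model every point is committed to a leaf while it is being processed. Since separable clusterings are strictly separated, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the optimal budget for approximate purity under strict separation too, with $b=\infty$.

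Several of our tools come from quantile estimation. Cormode and Vesel\'y~\cite{cv} proved that deterministic comparison-based summaries with error $\eps$ must store $\Omega(\eps^{-1}\log(\eps N))$ items. We borrow the shape of their adversary, which nests later substreams in the worst gap of earlier ones and adds up space across levels. Their proof rests on indistinguishable streams, and so does not apply to an algorithm that may remember everything. Their bound also fails for randomized summaries~\cite{kll}. The potential \eqref{eq:F} and the fractional count $\sigma_t$ are what allow us to handle randomization, unlimited memory, and leaves shared between levels and groups.

In the algorithm, the parent pointers resemble the pointer representation of SLINK~\cite{slink}, and the climbing test is a version of the masking test of~\cite{perch}. The buckets are those of the q-digest~\cite{qdigest}, which uses a number of nodes linear in $b$. Feeding their openers to a Greenwald--Khanna summary makes the number of leaves logarithmic in $b$. Gupta, Singhal and Wu~\cite{gsw} compress the q-digest in a different sense, minimizing the bits needed to answer rank queries.

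\section{Conclusion}

We have determined, up to constants and in the range of Theorem~\ref{thm:main}, how many collapsed leaves online clustering of separable data needs for expected purity $1-\eps$. The number of clusters can be replaced by $\kappa/\eps$, at the price of a factor $\log(2M)$ that no collapsing algorithm avoids. Our constants are large, and we do not bound the depth of the output tree. It remains open whether a deterministic algorithm can attain the optimal number of leaves while storing the features of only $O(\kappa/\eps)$ points.

\end{document}
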